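\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theo}{Theorem}
\newtheorem{ppro}{Proposition}
\newcommand{\wG}[1]{w^{#1}_{\text{G}}}

\begin{document}

\title{A Short Proof of the Convergence Bound for\\ Time-triggered Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time-triggered federated learning (TT-Fed) merges the models of fast and slow users at fixed time intervals. Its main theorem, due to Zhou, Deng, Xia, Wu and Bennis, bounds the expected training loss after $K$ rounds over unreliable wireless links. However, the known derivation tracks the gradient error of every user tier and leaves a constant $\xi$ undetermined. In this paper, we give a short proof of the same bound with no such error analysis. The assumptions force all gradients along the trajectory to be bounded, and a single strong convexity inequality then controls both the optimality gap and its change in one round. The bound follows for every realization of the channels, with $\xi=1-\mu/(4L)$ for an $L$-smooth, $\mu$-strongly convex loss and any number of tiers. We also show that a parameter restriction used implicitly in the original derivation cannot be omitted.
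\end{abstract}

\begin{IEEEkeywords}
Federated learning, time-triggered aggregation, convergence analysis, strong convexity.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{F}{ederated} learning (FL) trains a common model on data that stay with the users. In synchronous FL \cite{mcmahan}, the server waits for all selected users, so the slowest one sets the pace. In asynchronous FL \cite{xie}, it reacts to each upload, at the price of stale updates and more traffic. Tiered schemes such as FedAT \cite{fedat} lie between the two. Zhou \emph{et al.} \cite{zhou} introduced time-triggered FL (TT-Fed), in which a fixed aggregation period sorts the users into $M$ tiers. Their main result \cite[Theorem~1]{zhou} is an upper bound on the optimality gap, on which they base their user selection and bandwidth allocation.

Bounds of this type are usually obtained by viewing a round as a gradient step with an error. Friedlander and Schmidt \cite{friedlander} did so for subsampled gradients, and Chen \emph{et al.} \cite{chen} for synchronous FL with packet errors. The derivation in \cite[Appendix~A]{zhou} extends this approach to several tiers. It 1) separates the tiers by Jensen's inequality; 2) applies the smoothness inequality to each tier; 3) splits the gradient error of each tier into four terms and estimates them; 4) recombines the tiers by a mean value argument, which introduces an unspecified $\xi\in(0,M)$; and 5) converts gradient norms into optimality gaps and solves a recursion. Later work on TT-Fed with model pruning \cite{zhang24,zhang25} bounds the average gradient norm instead, and the bound in \cite{zhang24} again contains the mean value parameter. We know of no other proof of \cite[Theorem~1]{zhou}.

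Besides its length, the known derivation has two steps that lack justification.\footnote{Equation numbers quoted from \cite{zhou} refer to the arXiv version.} Its relation (42) is an inequality between vectors, which is then used inside a norm. Also, its relation (50) supplies a value of $\xi$ for each round separately, whereas the recursion needs one value for all rounds.

To avoid these steps, we start from the fact that the global gradient is the mean of the sample gradients. The growth condition assumed for the sample gradients therefore applies to the global gradient itself, and bounds it by a constant. That bounded gradients and strong convexity give a bounded optimality gap is well known. Nguyen \emph{et al.} \cite[Section~1]{nguyen} used this, with the same averaging, to show that the two assumptions cannot both hold on the whole space. What we add is that this observation, applied along the trajectory and to two consecutive models, already gives the recursion of \cite{zhou}. The results are the following.
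\begin{itemize}
\item We prove the bound of \cite[Theorem~1]{zhou}, with its constants unchanged, directly from the definition of strong convexity. Stages 1)--4) above disappear, and no outside result is used.
\item We obtain the explicit value $\xi=1-\mu/(4L)$, common to all rounds and all $M$. The bound holds for every pattern of failed uploads, and three of the four staleness inequalities assumed in \cite{zhou} are not needed.
\item We make explicit the restriction $\nu\le 1/3$ on the growth constant, on which the derivation in \cite{zhou} also relies, and we show that the bound is false if $\nu$ is unrestricted.
\end{itemize}

Section II recalls the model. Section III states the theorem and discusses its hypotheses, and Section IV concludes. The complete proof is in Appendix A.

\section{System Model}

We use the model and notation of \cite{zhou}. User $u\in\mathcal U$ holds $D_u$ samples $(x_{u,i},y_{u,i})$, $i\in\mathcal D_u$, and $D=\sum_u D_u$. With a differentiable sample loss $f$, the global loss is
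\begin{align}
F(w)=\frac1D\sum_{u\in\mathcal U}\sum_{i\in\mathcal D_u}f_{u,i}(w),\qquad f_{u,i}(w)=f(w;x_{u,i},y_{u,i}). \label{loss}
\end{align}
Its minimizer is $\wG{*}$, and the global model after round $k$ is $\wG{k}$.

\subsection{Tiers and Uplink Transmissions}

The users are divided into tiers $\mathcal S_1,\dots,\mathcal S_M$, and tier $m$ uploads in the rounds $k$ that are divisible by $m$. In such a round, $\mathcal S_{m,\text{S}}\subseteq\mathcal S_m$ is the set of users who are selected and whose uploads are decoded. We write $D_m$ and $D_{m,\text{S}}$ for the numbers of samples held in $\mathcal S_m$ and $\mathcal S_{m,\text{S}}$, and put $D_{m,\text{F}}=D_m-D_{m,\text{S}}$. In \cite{zhou}, the sets $\mathcal S_{m,\text{S}}$ result from a fixed user selection, a fixed bandwidth allocation and Rayleigh fading. Here they may be arbitrary and may change from round to round.

\subsection{Time-triggered Federated Learning (TT-Fed)}

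Round $k$ has the following three steps.

(a) \textbf{Local Computation.} A selected user $u$ in an uploading tier $m$ takes one gradient step, with learning rate $\lambda$, from the model it last received:
\begin{align}
w^k_{\text{L},u}=\wG{k-m}-\frac{\lambda}{D_u}\sum_{i\in\mathcal D_u}\nabla f_{u,i}(\wG{k-m}). \label{local}
\end{align}

(b) \textbf{Intra-tier Aggregation.} The decoded models of tier $m$ are averaged into
\begin{align}
w^k_{\text{I},m}=\sum_{u\in\mathcal S_{m,\text{S}}}\frac{D_u}{D_{m,\text{S}}}\,w^k_{\text{L},u}. \label{intra}
\end{align}
A tier that is not due to upload contributes $w^k_{\text{I},m}=\wG{k-1}$. We use the same convention for a tier with no decoded upload.

(c) \textbf{Global Aggregation.} With weights $\alpha_m^k\ge0$ that sum to one, the server forms
\begin{align}
\wG{k}=\sum_{m=1}^M\alpha_m^k\,w^k_{\text{I},m}. \label{global}
\end{align}
The particular weights chosen in \cite{zhou} play no role below.

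\section{Convergence Analysis}

The assumptions are those of \cite[(17)--(23)]{zhou}. The ones that concern the trajectory are imposed for all rounds $k$, all samples $(u,i)$, and all $m\in\{1,\dots,M\}$ with $m\le k$.
\begin{itemize}
\item Smoothness and strong convexity. For constants $0<\mu\le L$ and all $x,y$,
\begin{align}
\frac{\mu}{2}\|y-x\|^2\le F(y)-F(x)-(y-x)^\intercal\nabla F(x)\le\frac L2\|y-x\|^2. \label{cvx}
\end{align}
\item Growth of the sample gradients. For constants $\chi,\nu>0$,
\begin{align}
\|\nabla f_{u,i}(\wG{k})\|^2\le\chi+\nu\|\nabla F(\wG{k})\|^2. \label{growth}
\end{align}
\item Staleness of the models. For a constant $\varepsilon\ge0$,
\begin{align}
\|\wG{k-m}-\wG{k-1}\|\le\varepsilon. \label{stale}
\end{align}
\item Staleness of the gradients. For constants $\delta,\beta,\phi\ge0$,
\begin{align*}
(\wG{k-m}-\wG{k-1})^\intercal\nabla F(\wG{k-1})&\le\delta\|\nabla F(\wG{k-1})\|^2,\\
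\|\nabla f_{u,i}(\wG{k-m})\|&\le\beta\|\nabla f_{u,i}(\wG{k-1})\|,\\
\|\nabla f_{u,i}(\wG{k-1})-\nabla f_{u,i}(\wG{k-m})\|&\le\phi.
\end{align*}
\end{itemize}
The last three inequalities are listed only because their constants occur in the bound. Our proof does not use them. The bound is expressed through
\begin{align}
\Delta_1&=\frac1M\sum_{m=1}^M\bigg\{L\varepsilon^2+\frac{3}{4L}\Big[\phi^2+\chi\Big(1+\frac{(1+\beta)^2D_{m,\text{F}}}{D_m}\Big)\Big]\bigg\}, \label{delta1}\\
\Delta_2&=\frac1M\sum_{m=1}^M\bigg\{1-4\delta L-3\nu\Big[1+\frac{(1+\beta)^2D_{m,\text{F}}}{D_m}\Big]\bigg\}. \label{delta2}
\end{align}
If the failure counts $D_{m,\text{F}}$ vary with the round, those of any round may be inserted.

Two further conditions belong to the result of \cite{zhou}, although they are not printed in its statement. The first is $\lambda=1/(2L)$, which is set just before \cite[(40)]{zhou}. The second is $\Delta_2\ge0$, which is needed to obtain \cite[(51)]{zhou}, where an inequality is multiplied by $\Delta_2$. It also follows from the convergence conditions in \cite[Proposition~1]{zhou}. As $\Delta_2\le1-3\nu$, it implies $\nu\le1/3$, and we assume only this weaker condition.

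\begin{theo}\label{main}
Assume \eqref{cvx}--\eqref{stale}, with $\lambda=1/(2L)$ and $\nu\le1/3$. Let
\begin{align*}
\xi=1-\frac{\mu}{4L}\in\Big[\frac34,1\Big)\subset(0,M).
\end{align*}
Then, for every $K\ge1$ and every realization of the uploads, TT-Fed satisfies
\begin{align}
F(\wG{K})-F(\wG{*})\le{}&\Big(1-\frac{\mu\xi}{2L}\Delta_2\Big)^K\big[F(\wG{0})-F(\wG{*})\big]\nonumber\\
&+\frac{2\Delta_1L}{\mu\Delta_2}\Big[1-\Big(1-\frac{\mu\xi}{2L}\Delta_2\Big)^K\Big], \label{bound}
\end{align}
where for $\Delta_2=0$ the last term stands for its limit $K\xi\Delta_1$. In particular, \eqref{bound} holds with expectations on both sides, which is the bound of \cite[Theorem~1]{zhou}.
\end{theo}
\begin{proof}
The argument is given in Appendix A.
\end{proof}

The rest of this section concerns the statement and is not needed for the proof. In \cite{zhou}, $\xi$ is a constant whose existence is asserted. The next proposition shows that it cannot be read as arbitrary, and that some restriction on $\nu$ is necessary.

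\begin{ppro}
If the condition $\nu\le1/3$ is deleted, then \eqref{bound} can fail in expectation for every $\xi\in(0,M)$. If it is kept, then \eqref{bound} can still fail in expectation for all sufficiently small $\xi>0$.
\end{ppro}
\begin{proof}
Take $M=1$, so that the staleness assumptions hold with $\varepsilon=\delta=\phi=0$ and $\beta=1$. Let two users hold one sample each, with losses
\begin{align*}
f_{1,1}(s,t)=\frac{(s-1)^2}{2}+\frac{t^2}{200},\qquad f_{2,1}(s,t)=\frac{(s+1)^2}{2}+\frac{t^2}{200}.
\end{align*}
Then $L=1$, $\mu=1/100$ and $\wG{*}=(0,0)$. Start from $(1/2,0)$ and select only user 1. All models have the form $(s,0)$ with $1/2\le s<1$. At such points $\|\nabla F\|=s$, and the sample gradients have norm at most $s+1\le\min\{3s,2\}$. If the first upload is decoded, the optimality gap rises from $1/8$ to $9/32$.

Condition \eqref{growth} holds with $\nu=9$ and $\chi=10^{-3}$, which give $\Delta_1=9\chi/4$ and $\Delta_2=-80$. For $K=1$ and any $\xi\in(0,1)$, the right side of \eqref{bound} is $(1+0.4\xi)/8+9\chi\xi/4<0.18<9/32$. Condition \eqref{growth} also holds with $\nu=1/100$ and $\chi=4$. In that case the right side tends to $1/8<9/32$ as $\xi\to0$. Both violations are strict, so they persist in expectation when the decoding probability is close to one.
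\end{proof}

\noindent\textbf{Remark 1.} One may prefer to assume \eqref{stale} only for the tiers that upload in round $k$, that is, for $m$ dividing $k$. Nothing changes for $M=1$. For $M\ge2$, the theorem then holds with $\xi=3/2\in(0,M)$. Indeed, with the gradient bound $\Gamma$ of Appendix A, \eqref{local}--\eqref{global} express $\wG{k}-\wG{k-1}$ as a convex combination of vectors of norm at most $\varepsilon+\Gamma/(2L)$. By \eqref{key}, the loss rises by at most $\Gamma\varepsilon+\Gamma^2/(2L)\le L\varepsilon^2+3\Gamma^2/(4L)$. This gives \eqref{rise} with $\xi=3/2$, and the remainder of the proof is the same.

\noindent\textbf{Remark 2.} The proof also shows the limits of the bound. By \eqref{gap}, every model, including the initial one, has optimality gap at most $\chi/[2\mu(1-\nu)]$. When $\Delta_2>0$, the right side of \eqref{bound} tends to
\begin{align*}
\frac{2\Delta_1L}{\mu\Delta_2}\ge\frac{3\chi}{2\mu(1-3\nu)},
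\end{align*}
which is at least three times as large. Hence the bound increases with $K$ and does not certify that training lowers the loss. This comes from the assumptions and constants of \cite{zhou}, and not from our choice of $\xi$, on which the limit does not depend.

\section{Conclusion}

We gave a short proof of the convergence bound for TT-Fed. The growth condition bounds all gradients along the trajectory, and strong convexity turns this into the required recursion without any analysis of the individual tiers or of the failed uploads. The bound holds for every channel realization, with one explicit constant $\xi$ for all rounds and all numbers of tiers.

\appendices

\section{Proof of Theorem 1}

Put $e_k=F(\wG{k})-F(\wG{*})$ and $\Gamma=\sqrt{\chi/(1-\nu)}$. Since $\nabla F$ is the mean of the sample gradients, \eqref{growth} gives $\|\nabla F(\wG{k})\|^2\le\chi+\nu\|\nabla F(\wG{k})\|^2$, that is, $\|\nabla F(\wG{k})\|\le\Gamma$. By \eqref{growth} again, every sample gradient at $\wG{k}$ has norm at most $\sqrt{\chi+\nu\Gamma^2}=\Gamma$. The left inequality of \eqref{cvx} at $x=\wG{k}$ now gives, for every $y$,
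\begin{align}
F(\wG{k})-F(y)\le h\big(\|\wG{k}-y\|\big),\qquad h(r)=\Gamma r-\frac{\mu}{2}r^2. \label{key}
\end{align}
The function $h$ increases up to its maximum at $r=\Gamma/\mu$. Taking $y=\wG{*}$, we get
\begin{align}
0\le e_k\le\frac{\Gamma^2}{2\mu}\qquad(k\ge0). \label{gap}
\end{align}

Next take $y=\wG{k-1}$ and write $r=\|\wG{k}-\wG{k-1}\|$. If $M=1$, the step is zero or $-\lambda$ times a mean of sample gradients, so $r\le\Gamma/(2L)$ and $h(r)\le h(\Gamma/(2L))=\xi\Gamma^2/(2L)$. If $M\ge2$, then \eqref{stale} for round $k+1$ and $m=2$ gives $r\le\varepsilon$, so $h(r)\le\Gamma\varepsilon\le\frac34L\varepsilon^2+\Gamma^2/(3L)$ by the AM--GM inequality. As $\xi\ge3/4$, in both cases
\begin{align}
e_k-e_{k-1}\le\xi\Big(L\varepsilon^2+\frac{\Gamma^2}{2L}\Big). \label{rise}
\end{align}

Dropping nonnegative terms in \eqref{delta1} and \eqref{delta2} shows that $\Delta_1\ge L\varepsilon^2+3(1-\nu)\Gamma^2/(4L)$ and $\Delta_2\le1-3\nu$. With \eqref{gap} and $1-3\nu\ge0$, this yields
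\begin{align}
\Delta_1-\frac{\mu\Delta_2}{2L}e_{k-1}\ge L\varepsilon^2+\frac{3(1-\nu)-(1-3\nu)}{4L}\,\Gamma^2=L\varepsilon^2+\frac{\Gamma^2}{2L}. \label{room}
\end{align}

By \eqref{rise} and \eqref{room}, $e_k\le qe_{k-1}+\xi\Delta_1$ with $q=1-\mu\xi\Delta_2/(2L)$. Since $\mu\le L$ and $\Delta_2\le1$, we have $q\ge1-\xi/2>0$. Hence $e_K\le q^Ke_0+\xi\Delta_1\sum_{j=0}^{K-1}q^j$, which is \eqref{bound}. \hfill$\square$

\end{document}
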